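# The Exact Worst-Case Price of Private Costs in AIGC-Empowered Federated Learning, Measured Against a Smaller Market

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clients in federated learning (FL) can contribute local data or improve it with artificial intelligence-generated content (AIGC), at costs that only they know. How much must the server lose by not knowing these costs? Against a fully informed server with the same clients, the worst-case ratio is unbounded. We determine it exactly against a fully informed server that reaches each client independently with probability $q<1$.

We assume verifiable contributions and risk-neutral, non-colluding clients, and we measure expected model loss plus payments. The loss may be any nonnegative function of the contributions that is finite when nobody participates. Each client may have any finite menu of contributions with private costs. For prior-free dominant-strategy mechanisms, the best worst-case ratio is exactly $1/(1-q)$. For Bayesian mechanisms with known, independent, finitely supported priors, it is exactly $1/\sigma_q$, where $\sigma_q\in(0,1)$ solves $\sigma=1-e^{-\sigma/q}$. At $q=1/2$ the ratios are $2$ and about $1.255$. The first upper bound comes from an identity valid at every cost profile. The second comes from a reduction that reproduces the outcome distribution of any client-selection rule on the smaller market.

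## I. Introduction

Federated learning trains a shared model on data that stay on clients' devices [2]. Generative models give these clients new options, such as filling in missing classes with generated samples. Both training and generation cost money, so the server must decide whom to recruit, what to request and how much to pay.

Huang, Wu, Li and Chen [1] formulated this problem for AIGC-empowered FL. Their server minimizes model loss plus payments by posting a uniform reward, discounted by data quality. They optimize the reward under complete and incomplete information. In their experiments, the gap between the two narrows once there are enough candidates. This raises a question that no analysis of a single reward rule can answer: *over all mechanisms, how far can additional clients make up for not knowing their costs?*

Three obstacles stand in the way. First, private information is multi-dimensional, because each mixture of real and generated data has its own cost. Second, the loss has little structure. A poor client can harm the model, and clients with different classes can be complements. The known multi-dimensional guarantees for procurement under a budget require subadditive values [6]. Third, complements can force every truthful mechanism to overpay heavily [3], [4].

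We therefore compare markets of different sizes, as Bulow and Klemperer [5] did for selling an item. Our benchmark server knows every cost and pays nothing above cost, but reaches only a random fraction $q$ of the clients. Under Assumption 1 below, our contributions are as follows.

- *An identity for prior-free recruitment.* A universally truthful mechanism has expected cost exactly equal to that of the benchmark server with client costs multiplied by $1/(1-q)$. This holds for every loss and every cost profile (Theorem 1).
- *A matching lower bound.* No dominant-strategy mechanism guarantees a smaller ratio, even for scalar costs and monotone losses (Theorem 2).
- *The exact value of knowing the prior.* With known, independent, finitely supported priors, any selection rule on the smaller market can be reproduced in distribution for at most $1/\sigma_q$ times its expected true cost (Theorem 3). This constant is optimal even for identically distributed scalar costs (Theorem 4).
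- *Comparison with uniform rewards.* In the model of [1] with equal data sizes and uniform attributes, every uniform reward stays a constant above the least possible loss. Our mechanism's excess is $O(\sqrt{\log K/K})$ with $K$ clients (Proposition 2).

## II. System Model

This section describes contributions, costs and the two information settings. Table I collects the main notation.

**Table I. Main notation**

| Symbol | Meaning |
|---|---|
| $\mathcal K=\{1,\dots,K\}$ | Candidate clients |
| $a_k,\ p_k$ | Contribution of, and payment to, client $k$ |
| $c_k,\ b_k$ | True and reported cost functions |
| $M(a)$ | Model loss in monetary units |
| $S_q$ | Set containing each client independently with probability $q$ |
| $B_{q,\omega}$ | Complete-information cost on $S_q$, with client costs multiplied by $\omega$ |

### A. AIGC-Empowered Federated Learning

A *contribution* $a_k$ describes what client $k$ delivers. It may specify a data size, a label histogram, a quality level and a number of training rounds. The contribution $0$ means staying out.

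A profile $a=(a_1,\dots,a_K)$ determines a loss $M(a)$. Any further decisions of the server, such as aggregation weights, are absorbed into $M$. Thus $M(0)$ is the loss of an untrained model, or of one trained on generated data alone.

### B. Client's Attributes and Utility

Client $k$ has a private cost function $c_k$ and utility $p_k-c_k(a_k)$. An infinite cost marks a contribution that it cannot deliver.

**Assumption 1.**

1. Contributions are verifiable, and contracts on them are enforceable.
2. The loss $M(a)\in\mathbb R\cup\{+\infty\}$ is a known function of $a$, and $M(0)<\infty$.
3. The cost $c_k(a_k)\in[0,\infty]$ depends only on $a_k$. It is finite for finitely many contributions, and $c_k(0)=0$. Reports have the same form.
4. Clients are risk neutral and do not collude.

**Remark 1.** In [1], client $k$ has attributes $(d_k,\lambda_k,s_k)$. It can deliver $d_k$ samples with gradient error $\lambda_k$ at cost $d_ks_k$ per round. With AIGC, it can deliver error $\theta\lambda_k$ at cost $d_k(s_k+\delta\lambda_k)$ per round. Delivered quality is measured during training. With a bounded number of rounds, this fits Assumption 1: put $M=\infty$ when participants' numbers of rounds disagree.

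### C. Server's Cost and Incentive Mechanisms

A mechanism maps reports to a possibly random pair $(a,p)$. The server's cost is
$$\mathcal C=M(a)+\sum_k p_k .$$
We consider two settings.

- *Prior-free setting.* The server knows nothing about costs. A mechanism is *truthful* if honest reporting maximizes each client's expected utility for all reports of the others. It is *individually rational* (IR) if this utility is always nonnegative. Here expectations are over the mechanism's coins.
- *Bayesian setting.* The cost functions are independent, with known finitely supported distributions. *Bayesian incentive compatibility* (BIC) and *interim IR* impose the same conditions after also averaging over the other clients' honest reports.

A mechanism is *universally truthful* if it is truthful for every outcome of its coins. It is *ex post IR* if an honest client's realized utility is nonnegative almost surely.

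## III. Complete Information Scenario

For $S\subseteq\mathcal K$ and $\omega\ge1$, define
$$\mathrm{OPT}_c(S,\omega)=\min\Big\{M(a)+\omega\sum_k c_k(a_k)\ :\ a_k=0\text{ for }k\notin S\Big\}.$$
The minimum is finite and attained, by Assumption 1.

A fully informed server can pay each participant its cost, and IR prevents it from paying less. Its optimal cost on $S$ is therefore $\mathrm{OPT}_c(S,1)$. This is a more demanding standard than the complete-information strategy of [1], which still uses a uniform reward.

For $q\in(0,1)$, our benchmark is
$$B_{q,\omega}(c)=\mathbb E\,\mathrm{OPT}_c(S_q,\omega).$$
Only client costs are multiplied by $\omega$. Consequently,
$$B_{q,\omega}(c)\le\omega B_{q,1}(c)\qquad\text{whenever }M\ge0. \tag{1}$$

The *price of private costs* is the infimum of those $\omega\ge1$ for which every instance with $M\ge0$ has a mechanism satisfying $\mathbb E\,\mathcal C\le\omega B_{q,1}$. In the prior-free setting, the mechanism must be truthful and IR, and the inequality must hold at every cost profile. In the Bayesian setting, it must be BIC and interim IR, and both sides are averaged over the prior.

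## IV. Incomplete Information Scenario

We now determine this price in both settings.

### A. Server's Strategy Without a Prior

A Vickrey–Clarke–Groves (VCG) mechanism pays each client its cost plus the amount by which the optimum worsens without it. With complements, these rents can add up to far more than the value of the model.

Their sum, however, also measures how quickly the optimum worsens when clients are removed at random. Rents therefore cannot be large at every removal rate. Algorithm 1 chooses the rate at random and uses the same number to scale down the rents. Its last two steps are weighted VCG [7].

> **Algorithm 1. Prior-free recruitment**
>
> 1. Draw $\alpha\in(0,1-q]$ with density $\dfrac{q}{(1-q)(1-\alpha)^2}$.
> 2. Form $S$ by keeping each client independently with probability $1-\alpha$.
> 3. Choose $a$ attaining $\mathrm{OPT}_b(S,1/\alpha)$, breaking ties in a fixed order.
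> 4. Pay nothing outside $S$. Pay each $k\in S$
> $$p_k=b_k(a_k)+\alpha\big[\mathrm{OPT}_b(S\setminus\{k\},1/\alpha)-\mathrm{OPT}_b(S,1/\alpha)\big].$$

**Theorem 1.** *Under Assumption 1, for every $q\in(0,1)$, Algorithm 1 is universally truthful and ex post IR. At every cost profile $c$, honest reporting gives*
$$\mathbb E\,\mathcal C=B_{q,\,1/(1-q)}(c). \tag{2}$$

See Appendix A for the proof.

**Remark 2.** At $q=1/2$, a server that knows no costs does exactly as well as a fully informed server facing a random half of the clients at doubled costs. The identity involves no constant that depends on $K$, the dimension of the types or the form of the loss.

Algorithm 1 needs at most $K+1$ exact optimizations, which can be hard for a general loss. For the loss of [1], fixing the number of rounds and the total data size makes the objective additive over clients. With integer data sizes, a knapsack dynamic program then runs in pseudo-polynomial time.

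The constant in (2) cannot be improved, even if the loss is also allowed to grow by the same factor.

**Theorem 2.** *Let $q\in(0,1)$ and $1\le\omega<1/(1-q)$. There is an instance with contributions in $\{0,1\}$, a finite, nonnegative, nonincreasing loss and a finitely supported correlated prior such that every truthful IR mechanism satisfies*
$$\mathbb E\,\mathcal C>\omega\,\mathbb E\,B_{q,1}(c).$$
*Hence the prior-free price of private costs is exactly $1/(1-q)$.*

See Appendix B for the proof.

**Remark 3.** The proof starts from a team of complementary clients on which truthful mechanisms fall slightly short. Nesting such teams turns that small shortfall into the full ratio. The result is a path auction on a series-parallel network in which some edges have public prices. Those edges represent tasks that the generator can cover at a known loss.

There is also a version for a smaller market of fixed size.

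**Proposition 1.** *Under Assumption 1, let $1\le K_0<K$, and let $W_m$ be the average of $\mathrm{OPT}_c(S,1)$ over sets of size $m$. A universally truthful, ex post IR mechanism has*
$$\mathbb E\,\mathcal C=\frac{KW_{K_0}-K_0W_K}{K-K_0}.$$

*Proof.* Draw $m\in\{K_0+1,\dots,K\}$ with probability proportional to $1/(m(m-1))$. Run steps 3 and 4 of Algorithm 1 with $\alpha=1$ on a uniformly random set of size $m$. The incentive argument of Appendix A applies unchanged.

Given $m$, the expected cost is $W_m+m(W_{m-1}-W_m)$. Dividing by $m(m-1)$ gives $W_{m-1}/(m-1)-W_m/m$. These terms sum to $W_{K_0}/K_0-W_K/K$, and the weights sum to $1/K_0-1/K$. ∎

In particular, suppose clients are independent and identically distributed, and the loss is nonnegative and ignores their identities. Then $2K_0$ clients with private costs cost the server at most twice as much as $K_0$ clients with known costs. No regularity of the distribution is needed.

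### B. Server's Strategy With a Known Prior

Let $\sigma=\sigma_q$ be the unique root in $(0,1)$ of
$$\frac q\sigma\ln\frac1{1-\sigma}=1,\qquad\text{equivalently}\qquad \sigma=1-e^{-\sigma/q}. \tag{3}$$

A *selection rule* takes a set $S$ and its members' cost functions, and returns a possibly random profile supported on $S$. It need not be optimal or monotone. Fix such a rule, and let $a^\circ$ be its output on $S_q$ with costs drawn from the prior.

The mechanism lets each client choose the type under which it is presented to this rule. Let $D_k$ be client $k$'s prior, with support $\mathcal T_k$. Its *labels* are the elements of $\mathcal T_k\cup\{\bot\}$, where $\bot$ means absent. Define
$$\nu_k(\ell)=qD_k(\ell)\quad(\ell\in\mathcal T_k),\qquad \nu_k(\bot)=1-q .$$

Let $g_k(c,\ell)$ be the expected cost, to a client of type $c$, of the contribution assigned to $k$ under label $\ell$. In this expectation the other labels are independent with laws $\nu_j$. In particular, $g_k(c,\bot)=0$.

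> **Algorithm 2. Bayesian recruitment**
>
> In advance, choose a real tariff $v_k$ on the labels, with $v_k(\bot)=0$, and a randomized tie-breaking rule. Choose them so that an honest client's label in step 2 has law $\nu_k$.
>
> 1. For each $k$, independently draw $\alpha_k\in(0,\sigma]$ with density $\dfrac{q}{\sigma(1-\alpha)}$.
> 2. Give client $k$ a label $\ell_k$ maximizing $\alpha_kv_k(\ell)-g_k(b_k,\ell)$. Call the maximum $U_k$.
> 3. Run the selection rule on the labels to obtain $a$.
> 4. Pay $p_k=b_k(a_k)+U_k$.

**Theorem 3.** *Suppose Assumption 1 holds and costs are independent with known finitely supported priors. Fix $q\in(0,1)$ and a selection rule with $\mathbb E\,c_k(a^\circ_k)<\infty$ for all $k$. Then the required tariffs exist, and Algorithm 2 is BIC and ex post IR. Under honest reporting, $a$ has the same distribution as $a^\circ$, and*
$$\mathbb E\,p_k\le\frac1{\sigma_q}\,\mathbb E\,c_k(a_k^\circ)\qquad\text{for every }k. \tag{4}$$
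*For the rule attaining $\mathrm{OPT}_c(S,1/\sigma_q)$, this gives $\mathbb E\,\mathcal C\le\mathbb E\,B_{q,1/\sigma_q}(c)$.*

See Appendix C for the proof.

**Remark 4.** Given the selection rule, Algorithm 2 never evaluates $M$. It preserves the distribution of every function of the contributions, including accuracy, class coverage and the share of generated data. It therefore applies to heuristic selection rules too. The tariffs come from a finite-dimensional convex program that uses the exact values $g_k$. We make no claim about estimating these values from samples.

**Theorem 4.** *Let $q\in(0,1)$ and $1\le\omega<1/\sigma_q$. There is an instance with contributions in $\{0,1\}$, independent and identically distributed costs of finite support, and loss $M(a)=(qK-\sum_ka_k)^+$ such that every BIC, interim IR mechanism satisfies*
$$\mathbb E\,\mathcal C>\omega\,\mathbb E\,B_{q,1}(c).$$
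*Hence the Bayesian price of private costs is exactly $1/\sigma_q$.*

See Appendix D for the proof.

**Remark 5.** In this instance the server wants $qK$ real datasets and replaces each missing one with generated data at unit loss. Since $\sigma_q\to0$ as $q\to1$ and $B_{q,1}\ge\mathrm{OPT}_c(\mathcal K,1)$, no constant ratio is possible against the full market.

## V. Performance Evaluation

The evaluation is analytical. We first compare the two constants and then return to the model of [1].

### A. The Value of Knowing the Prior

**Table II. The price of private costs, rounded**

| Relative market size $1/q$ | $4/3$ | $2$ | $4$ | $10$ |
|---|---|---|---|---|
| Prior-free: $1/(1-q)$ | 4 | 2 | 1.333 | 1.111 |
| Bayesian: $1/\sigma_q$ | 2.201 | 1.255 | 1.020 | 1.00005 |

As $q\to1$, equation (3) gives $\sigma_q\sim2(1-q)$, so the Bayesian setting saves only a factor of two. As $q\to0$, the excess over one is asymptotic to $q$ in the prior-free setting and to $e^{-1/q}$ in the Bayesian setting.

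### B. Comparison With Uniform Rewards

Consider the model of Remark 1 with a common data size $d$ and $0<\theta<1$. Let the attributes $s_k$ and $\lambda_k$ be independent and uniform on $(0,s_{\max}]$ and $(0,\lambda]$. This is the setting in which [1] compares the two information scenarios.

After collecting constants, the loss of [1] over $T$ rounds is
$$M=M_*+\phi^TA+(1-\phi^T)\kappa\bar\lambda . \tag{5}$$
Here $\bar\lambda$ is the participants' mean delivered error, $0<\phi<1$ and $\kappa>0$. As in [1], we assume that training helps, which means $A\ge\kappa\lambda$. With no participants we take $M=M_*+A$.

A uniform reward $r>0$ pays $rd(1-y/\lambda)$ per round for delivered error $y$.

**Proposition 2.** *In this setting, for every $K$ and every $(T,r)$ chosen without observing the attributes, the uniform reward has*
$$\mathbb E\,\mathcal C\ge M_*+\kappa\theta\lambda/3 .$$
*With the other parameters fixed, Algorithm 1 with $q=1/2$ and $T=\lceil\ln K/\ln(1/\phi)\rceil$ has*
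$$\mathbb E\,\mathcal C\le M_*+O\big(\sqrt{\log K/K}\big).$$

*Proof.* Under reward $r$, using AIGC changes a client's utility per sample by $\lambda_k(r(1-\theta)/\lambda-\delta)$. The sign is the same for all clients. Participation is therefore equivalent to $s_k\le f(\lambda_k)$ for one affine function $f$, where $f(y)\ge r(1-y/\lambda)\ge0$ on $[0,\lambda]$.

Given the set of participants, each participant's $\lambda_k$ has density proportional to the concave function $\min\{f,s_{\max}\}$. A concave density on $[0,\lambda]$ is a mixture of triangular densities on that interval, so its mean is at least $\lambda/3$. Delivered error is at least $\theta\lambda_k$, and (5) gives $M-M_*\ge\kappa\bar\lambda$. With no participants, $M-M_*=A\ge\kappa\lambda$. Payments are nonnegative, so the first bound follows.

For the second bound, let
$$Y=\min_{k\in S_{1/2}}(\kappa\lambda_k+2Tds_k),$$
with $Y=\infty$ if the set is empty. The benchmark can hire one client with local data, or nobody. Theorem 1 therefore gives
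$$\mathbb E\,\mathcal C-M_*\le A\phi^T+\mathbb E\min\{A,Y\}.$$

For $0\le x\le A$, each client independently lies in $S_{1/2}$ and has both terms at most $x/2$ with probability at least $\beta x^2/T$. Here $\beta>0$ does not depend on $K$. Hence
$$\mathbb E\min\{A,Y\}\le\int_0^\infty e^{-\beta Kx^2/T}\,dx=O(\sqrt{T/K}).$$
Finally, $A\phi^T\le A/K$. ∎

**Remark 6.** Lowering a uniform reward attracts fewer clients, but their expected original error never falls below $\lambda/3$. Additional candidates cannot remove this floor. Algorithm 1 makes clients compete on quality as well as cost.

## VI. Related Work

Incentives under private information have been studied for specific FL models, including multi-dimensional contracts [18] and data sharing [19]. Generated data enter the models of [1] and [20]. Hu, Wainwright and Bates [21] address data quality that must itself be tested statistically, a difficulty that Assumption 1 excludes.

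Work on frugality bounds overpayment within a fixed market. There are strong lower bounds for paths [3], [4] and positive results for matroids [22]. Neogi, Pashkovich and Swamy [6] use VCG computations with rescaled costs and random sampling for multi-dimensional sellers under a hard budget. They obtain constant factors for fractionally subadditive values, against a benchmark that removes one seller. We allow arbitrary losses, use a different benchmark and bound expected payments.

Comparisons across market sizes go back to [5]. Eden et al. [23] extend them to multi-dimensional buyers, with the optimal auction as benchmark. Mu'alem [24] compares an enlarged market with the complete-information optimum in scheduling. We know of no earlier result giving either of our constants for arbitrary losses and multi-dimensional costs.

Several ingredients are borrowed. Elkind [16] studied deleting sellers to reduce VCG payments, and Janson and Sorkin [17] proved identities for expected VCG cost in matroids with uniform costs. Ezra, Schoepflin and Shaulker [15] average VCG over a random supply level so that payments telescope. That argument is the closest precursor of Theorem 1 known to us. Our proof also uses the Margulis–Russo formula [8]. The lower bounds use Myerson's virtual costs [9], and the team in Theorem 2 reflects the hold-out effect of Mailath and Postlewaite [10].

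Presenting an algorithm with surrogate types of the correct distribution is due to Hartline, Kleinberg and Malekian [11] and to Bei and Huang [12]. Their reductions preserve welfare, whereas Theorem 3 bounds payments by true costs. A share with density proportional to $1/(1-\alpha)$ appears in robust contract design [14]. It also corresponds to the logarithmic allocation rule of Anari, Goel and Nikzad [13], who obtain the optimal ratio $1-1/e$ for additive values in large markets. Their constant is the point $q=\sigma_q$ on curve (3), and Theorem 4 adapts their hard distribution.

## VII. Conclusion

For verifiable contributions, we determined the worst-case price of private costs against a fully informed server with a random fraction $q$ of the clients. It is $1/(1-q)$ for prior-free truthful mechanisms and $1/\sigma_q$ for Bayesian mechanisms with independent, finitely supported priors. Multi-dimensional AIGC choices do not increase either constant, since both lower bounds already hold for scalar costs.

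These guarantees concern expected cost and do not enforce a hard budget. The smaller market can be much worse than the full one when a few clients are indispensable. A particular loss may also admit a better constant than the worst case.

## Appendix A. Proof of Theorem 1

*Incentives.* Fix $\alpha$, $S$ and the other clients' reports. A client outside $S$ has utility zero. If the report of $k\in S$ leads to profile $a$, its utility is
$$\alpha\,\mathrm{OPT}_b(S\setminus\{k\},1/\alpha)-\Big[\alpha M(a)+c_k(a_k)+\sum_{j\ne k}b_j(a_j)\Big].$$
The first term does not depend on its report. Honest reporting makes the server minimize the bracket. The resulting utility is nonnegative, because removing a client cannot lower the optimum.

*Cost at a fixed $\alpha$.* Assume honest reports and write $W(S,\alpha)=\mathrm{OPT}_c(S,1/\alpha)$. Let $C(S,\alpha)$ be the total true cost of the chosen profile, and put
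$$\Delta(S,\alpha)=\sum_{k\in S}\big[W(S\setminus\{k\},\alpha)-W(S,\alpha)\big].$$
The loss is $W-C/\alpha$, and the total payment is $C+\alpha\Delta$. Thus
$$\mathcal C=W-\frac{1-\alpha}{\alpha}\,C+\alpha\Delta. \tag{6}$$

Only finitely many profiles have both finite loss and finite cost. If $m_0$ is their least loss, then
$$m_0\le W\le M(0),\qquad 0\le C/\alpha\le M(0)-m_0.$$
All terms in (6) are therefore bounded.

Define
$$\Phi(\alpha)=\sum_{S\subseteq\mathcal K}(1-\alpha)^{|S|}\alpha^{K-|S|}\,W(S,\alpha).$$
Each $W(S,\cdot)$ is a minimum of finitely many functions affine in $1/\alpha$. It is continuous and piecewise smooth, with derivative $-C/\alpha^2$ outside a finite set.

Differentiating the probability of each client's presence in turn contributes
$$\sum_k\mathbb E\big[W(S\setminus\{k\},\alpha)-W(S\cup\{k\},\alpha)\big]=\frac{\mathbb E\,\Delta}{1-\alpha}.$$
The equality holds because the $k$th difference is independent of the event $k\in S$, which has probability $1-\alpha$. Hence, outside a finite set,
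$$\Phi'(\alpha)=\frac{\mathbb E\,\Delta}{1-\alpha}-\frac{\mathbb E\,C}{\alpha^2}.$$
Substituting in (6) gives
$$\mathbb E[\mathcal C\mid\alpha]=\Phi+\alpha(1-\alpha)\Phi'=(1-\alpha)^2\,\frac{d}{d\alpha}\left[\frac{\alpha\,\Phi(\alpha)}{1-\alpha}\right].$$

*Averaging.* Since $\Phi$ is bounded, the bracket tends to zero as $\alpha\to0$. Integrating against the density of $\alpha$ yields
$$\mathbb E\,\mathcal C=\frac q{1-q}\cdot\frac{1-q}{q}\,\Phi(1-q)=B_{q,1/(1-q)}(c).\qquad∎$$

## Appendix B. Proof of Theorem 2

Contributions are in $\{0,1\}$, and we identify $c_k$ with $c_k(1)$. Fix $\tau$ with $1-q<\tau<1/\omega$, and put $R=3/(1-\tau\omega)>3$.

*Step 1: A team and its prior.* A team has $J$ clients. Its cost vector is $z/n$, where $z\in\mathbb Z_{\ge0}^J$ and $|z|=\sum_kz_k\le n-1$. Let $e_k$ be the $k$th unit vector. Define positive probabilities recursively by $\pi(0)=\pi_0$ and
$$(n-|z|)\,\pi(z)=\sum_{k=1}^J\sum_{i=1}^{z_k}\pi(z-ie_k)\qquad(z\ne0), \tag{7}$$
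where $\pi_0$ makes the total mass one.

Let $H_j=\Pr(|z|\le j)$, and sum (7) over $|z|=j\ge1$. Each pair $(z',k)$ with $|z'|<j$ occurs exactly once on the right. Thus $(n-j)(H_j-H_{j-1})=JH_{j-1}$, and
$$\frac{H_{\lfloor\tau n\rfloor}}{\pi_0}=\prod_{j=1}^{\lfloor\tau n\rfloor}\Big(1+\frac J{n-j}\Big)\longrightarrow(1-\tau)^{-J}\qquad(n\to\infty).$$
Since $q>1-\tau$, we can fix $J$ and then $n$ so that
$$q^J\Pr(|z|/n\le\tau)\ge R\pi_0. \tag{8}$$
In particular, $3\pi_0<1$.

*Step 2: Virtual costs.* Define
$$\hat c_k(z)=\frac{z_k}{n}+\frac1{n\pi(z)}\sum_{i=1}^{z_k}\pi(z-ie_k)\ \ge0 .$$
By (7),
$$\sum_k\hat c_k(z)=1\qquad\text{for every }z\ne0. \tag{9}$$

Take any truthful IR mechanism, and fix the reports of all clients outside the team. Let $x_k(z)$ be the probability that $k$ contributes, and let $u_k(z)$ be its expected utility. For $|z|<n-1$, the option of overstating its cost by $1/n$ gives
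$$u_k(z)\ge u_k(z+e_k)+x_k(z+e_k)/n .$$
Iterating and using IR at the last profile, we obtain
$$u_k(z)\ge\frac1n\sum_{i=1}^{n-1-|z|}x_k(z+ie_k).$$
Multiply by $\pi(z)$, sum over $z$ and add the expected true cost. This yields
$$\mathbb E\,p_k\ge\mathbb E[\hat c_k\,a_k]. \tag{10}$$

Every instance below consists of independent teams, each with its true and virtual costs multiplied by a positive constant. Conditioning on the other teams shows that (10) holds for every client. For such an instance, define
$$V=\mathbb E\min_a\Big[M(a)+\sum_k\hat c_ka_k\Big],\qquad B=\mathbb E\,B_{q,1}(c).$$
Every truthful IR mechanism has expected cost at least $V$. It suffices to construct an instance with $V>\omega B$.

*Step 3: Amplification.* Start with no clients and $M=1$, so that $V=B=1$. Suppose the current instance has $0<V\le\omega B$. Rescale its loss and costs so that $V=1$, and hence $\omega B\ge1$.

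Take $N$ independent copies, with all costs divided by $N$, and add one new independent team at unit scale. Define
$$M'(a)=\begin{cases}0,&\text{if every member of the new team contributes},\\[2pt] \dfrac1N\displaystyle\sum_{i=1}^NM(a^{(i)}),&\text{otherwise},\end{cases}$$
where $a^{(i)}$ is the profile in copy $i$. This loss is again finite, nonnegative and nonincreasing. Write $V'$ and $B'$ for the new quantities.

The least loss plus virtual cost obtainable from the copies is an average $X_N$ of independent, identically distributed, bounded variables with mean one. Independently, by (9), the whole new team has virtual cost one with probability $1-\pi_0$. The law of large numbers therefore gives, for large $N$,
$$V'\ge(1-\pi_0)\,\mathbb E\min\{1,X_N\}\ge1-2\pi_0 .$$

Let $E$ be the event that the whole new team lies in $S_q$ and has total cost at most $\tau$. By (8), $\Pr(E)\ge R\pi_0$. On $E$, the benchmark can hire that team alone. Otherwise it can optimize each copy, at expected total cost $B$, since the copies are independent of $E$. Using $\tau\le\tau\omega B$, we get
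$$B'\le B-\Pr(E)(B-\tau)\le B\big[1-R\pi_0(1-\tau\omega)\big]=(1-3\pi_0)B .$$

Each step thus multiplies $B/V$ by at most $(1-3\pi_0)/(1-2\pi_0)<1$. This factor is the same at every step. After finitely many steps we have $V>\omega B$.

It follows that every truthful IR mechanism exceeds $\omega B_{q,1}(c)$ at some cost profile. Theorem 1 and (1) supply the matching upper bound. ∎

## Appendix C. Proof of Theorem 3

Fix a client and omit its index. Equation (3) shows that the density of $\alpha$ integrates to one. By independence and the definition of $g$,
$$\mathbb E\,c(a^\circ)=q\sum_{c\in\mathcal T}D(c)\,g(c,c). \tag{11}$$
Hence $g(c,c)<\infty$ for every $c\in\mathcal T$.

*Step 1: The tariff exists.* For tariffs with $v(\bot)=0$, let
$$\Psi(v)=\mathbb E_{c,\alpha}\max_\ell\big[v(\ell)-g(c,\ell)/\alpha\big]-\sum_\ell\nu(\ell)v(\ell).$$
The maximum lies between $0$ and $\max_\ell v(\ell)$, and it is $1$-Lipschitz in the supremum norm of $v$. Thus $\Psi$ is finite, continuous and convex.

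Choose $\alpha_0>0$ with $\Pr(\alpha\ge\alpha_0)=(1+q)/2$. Bound the maximum below by taking $\ell=c$ when $v(c)>0$ and $\alpha\ge\alpha_0$, and $\ell=\bot$ otherwise. With $v^\pm=\max\{\pm v,0\}$, this gives
$$\Psi(v)\ge\sum_{c\in\mathcal T}D(c)\Big[\frac{1-q}2\,v^+(c)+q\,v^-(c)-\frac{g(c,c)}{\alpha_0}\Big].$$
The right side tends to infinity with $\|v\|$, so $\Psi$ has a minimizer. Fix it as the tariff $v$.

Let $L(c,\alpha)$ be the set of maximizing labels. These are also the maximizers in step 2 of Algorithm 2. Every one-sided directional derivative of $\Psi$ at $v$ is nonnegative. By dominated convergence,
$$\mathbb E\max_{\ell\in L(c,\alpha)}y(\ell)\ge\sum_\ell\nu(\ell)y(\ell) \tag{12}$$
for every $y$ with $y(\bot)=0$. Adding a constant to $y$ preserves (12), so it holds for all $y$.

Consider the label distributions obtained by assigning to each possible set $L$ a probability distribution on $L$, used to break ties. They form a compact convex set whose support function is the left side of (12). By the separation theorem, this set contains $\nu$. This gives the required tie-breaking rule.

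*Step 2: Outcomes and incentives.* Break ties independently across clients. Under honest reporting, the labels are independent with laws $\nu_k$. The selection rule therefore receives an input distributed as in the smaller market. So $a$ has the law of $a^\circ$.

Because $\bot$ is available, $U\ge0$, and the chosen label satisfies $g(b,\ell)<\infty$. Suppose the other clients are honest. Given the report $b$, the share $\alpha$ and the label $\ell$, the expected payment is
$$g(b,\ell)+U=\alpha v(\ell).$$
A client of true type $c$ then has expected utility $\alpha v(\ell)-g(c,\ell)$. Honest reporting maximizes this over all labels, which proves BIC. An honest client's realized utility is $U\ge0$, which proves ex post IR.

*Step 3: Payments.* Write $U(c,\alpha)=\max_\ell[\alpha v(\ell)-g(c,\ell)]$. This is a maximum of finitely many affine functions of $\alpha$, and $U(c,0)=0$. Outside a finite set of $\alpha$, every maximizing label satisfies $v(\ell)=\partial_\alpha U(c,\alpha)$. Therefore
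$$\mathbb E\big[(1-\alpha)v(\ell)\mid c\big]=\frac q\sigma\int_0^\sigma\partial_\alpha U(c,\alpha)\,d\alpha=\frac q\sigma\,U(c,\sigma)\ge q\,v(c)-\frac q\sigma\,g(c,c).$$

The label has law $\nu$, so $\mathbb E\,v(\ell)=q\,\mathbb E\,v(c)$. Subtracting cancels the tariff:
$$\mathbb E\,p=\mathbb E\,v(\ell)-\mathbb E\big[(1-\alpha)v(\ell)\big]\le\frac q\sigma\,\mathbb E\,g(c,c).$$
With (11), this is (4). Summing over clients and adding $\mathbb E\,M(a)=\mathbb E\,M(a^\circ)$ proves the last assertion. ∎

## Appendix D. Proof of Theorem 4

Let $\sigma=\sigma_q$. Each client's cost takes the values $t_j=j\sigma/n$, for $j=0,\dots,n$, with distribution function
$$F_j=\Pr(c\le t_j)=\frac{1-\sigma}{1-t_j}.$$

*Mechanisms.* Fix a client in a BIC, interim IR mechanism. Let $x_j$ and $u_j$ be its interim contribution probability and utility at cost $t_j$. Then
$$u_{j-1}\ge u_j+(t_j-t_{j-1})x_j,\qquad u_n\ge0.$$
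Its expected utility is therefore at least $\sum_{j\ge1}F_{j-1}(t_j-t_{j-1})x_j$. It follows that
$$\mathbb E[a_k-p_k]\le F_0x_0+\sum_{j\ge1}x_j\big[(F_j-F_{j-1})(1-t_j)-F_{j-1}(t_j-t_{j-1})\big].$$
Each bracket equals $F_j(1-t_j)-F_{j-1}(1-t_{j-1})=0$. Hence $\mathbb E[a_k-p_k]\le1-\sigma$. Since $M(a)\ge qK-\sum_ka_k$, we obtain
$$\mathbb E\,\mathcal C\ge K(q-1+\sigma). \tag{13}$$

*The benchmark.* Hiring every member of $S_q$ gives
$$\mathbb E\,B_{q,1}\le\mathbb E\,(qK-|S_q|)^++qK\,\mathbb E\,c\le\tfrac12\sqrt K+qK\,\mathbb E\,c. \tag{14}$$
As $n\to\infty$, equation (3) gives
$$q\,\mathbb E\,c\longrightarrow q\int_0^\sigma\Big(1-\frac{1-\sigma}{1-t}\Big)dt=\sigma(q-1+\sigma).$$
The integral is positive, so $q-1+\sigma>0$.

Because $\omega\sigma<1$, we can choose $n$ and then $K$ so that the right side of (13) exceeds $\omega$ times the right side of (14). Theorem 3 and (1) supply the matching upper bound. ∎
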